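# Double Fairness over Time: Repeated Decisions Reconcile Action Fairness and Outcome Fairness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy is action fair if it ignores the sensitive attribute, and outcome fair if all groups have the same expected outcome. With one binary decision, the two are incompatible whenever one group fares better under both actions. We show that this conflict disappears when each individual receives a sequence of decisions. Suppose that each of $m$ groups follows its own finite ergodic Markov decision process. Every common outcome level that group-aware policies can reach with margin $C\sqrt{m/T}$ is reached *exactly* by an action-fair policy in $T$ periods. The rate is sharp, and no separation between the groups is needed. We determine the resulting loss of value up to logarithmic factors. Without any knowledge of the groups, one action-fair policy reaches a level of margin $\gamma$ to within $\gamma e^{-c\gamma^2T}$ in every environment, and this is also sharp.

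## 1 Introduction

Two demands are commonly placed on a decision rule. It should treat people with the same record in the same way, and it should leave different groups equally well off. Bian et al. (2026) call these *action fairness* and *outcome fairness*, and ask when one policy can deliver both. For two groups and one binary decision, they show that the gap between the groups must vanish or change sign across the two actions. If one group fares better under both actions, which is the usual meaning of disadvantage, no doubly fair policy exists. They therefore study the Pareto trade-off between the two demands.

Many of the decisions behind this question are repeated. An insurer re-rates a customer every year, and a health program adjusts its support every day. A policy can then respond to how an individual is faring without being told the individual's group. We ask whether this removes the trade-off.

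There are three obstacles. First, the policy cannot rely on inferring the group, because groups with unequal outcomes may be nearly indistinguishable within the horizon. Second, regret bounds for online learning leave a gap of order $T^{-1/2}$. Third, exact fairness is a system of equations that becomes singular as the groups approach one another. A direct perturbation argument therefore gives no horizon that is uniform over environments.

We overcome all three. Let $w$ be the length of the interval of outcome levels at which group-aware policies can equalize the groups.

1. **Existence.** An exactly doubly fair policy exists once $T\ge Cm/w^2$. This order is necessary in the worst case (Theorems 1 and 2).
2. **Value.** Up to logarithms, the worst-case cost of adding action fairness to outcome fairness is $w^{-1}\sqrt{m/T}$. When the model of Bian et al. is repeated with three or more groups, this is the exact order (Theorems 2 and 4).
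3. **Unknown environments.** Without knowledge of the groups, the smallest worst-case gap at a level of margin $\gamma$ is $\gamma e^{-\Theta(\gamma^2T)}$ (Theorem 5). Historical data are needed only to choose the level.

***Related Literature.*** Viviano and Bradic (2024), Frauen et al. (2024) and Bian et al. (2026) study fair policies for a single decision. Lipton et al. (2018) examine the analogous conflict in classification. Xue et al. (2026) and Huh et al. (2026) study fairness in contextual and causal bandits. In Markov decision processes, Wen et al. (2021) and Chi et al. (2022) study equal returns across groups. Their formulations let the policy depend on the group, and parity can fail even then. Wang et al. (2025) and Zhang et al. (2026) study counterfactually fair actions.

Control of a process drawn from a hidden finite list is studied by Raskin and Sankur (2014), Kwon et al. (2021) and Brice et al. (2026), with reachability or reward as the objective. To our knowledge, neither a uniform horizon for exact parity nor the exponential rate was previously known.

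Our construction borrows several ideas. Its steering step is standard optimism (Jaksch et al., 2010; Agrawal and Devanur, 2014), with horizon-dependent confidence radii in the spirit of Audibert and Bubeck (2009). Its ledger is a form of integral control (Francis and Wonham, 1976), which we analyze by a coupling related to that of Glynn and Rhee (2014). Matching an unknown expectation exactly is the subject of Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005). Those use an unbounded number of observations, whereas our horizon is fixed and every observation counts toward the outcome. Our interpolation lemma is a product-measure analogue of Newton–Kergin interpolation (Kergin, 1980). Theorem 2 uses squares of Krawtchouk polynomials, as in McEliece et al. (1977).

***Organization.*** Section 2 sets up the model. Section 3 states the existence results and constructs the policy. Section 4 gives its guarantees, and Section 5 discusses limitations. The main proofs are in the Supplemental Materials.

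## 2 Preliminary

### 2.1 Policy Learning with Repeated Decisions

An individual has covariates $x$ and a sensitive attribute $s\in\{1,\dots,m\}$. Fairness is required at each $x$ separately, so we fix $x$ until Section 4.1. Let $p_s$ be the share of group $s$.

In period $t=1,\dots,T$, the individual is in a state $Z_t\in\mathcal Z$ and receives an action $A_t\in\mathcal A$. Both sets are finite, and $0\in\mathcal A$. The outcomes $R_t=(R_t^{(1)},R_t^{(2)})\in[0,1]^2$ and the next state are drawn from a *response law* $P(\cdot\mid Z_t,A_t)$. The decision maker values $R^{(1)}$, and fairness concerns $R^{(2)}$. Group $s$ has response law $P_s$.

A policy $\pi$ gives the distribution of $A_t$ as a function of the history $(Z_1,A_1,R_1,\dots,Z_t)$. We describe policies using private random numbers; conditioning on the history turns such a description into a policy in this sense, independently of $P$. Define
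$$V(\pi,P)=\frac1T\,\mathbb E_P^\pi\sum_{t=1}^TR_t^{(1)},\qquad F(\pi,P)=\frac1T\,\mathbb E_P^\pi\sum_{t=1}^TR_t^{(2)}.$$
All our guarantees hold for each initial state, so its distribution may depend on the group.

The *basic model* has one state and $\mathcal A=\{0,1\}$. With $T=1$ and $m=2$, it is the model of Bian et al. (2026) with bounded outcomes. A *stationary rule* $\sigma$ draws the action from a distribution that depends only on the current state.

**Assumption 2.1 (Ergodicity).** There are an integer $d\ge1$ and $\eta>0$ such that, under every stationary rule, $\Pr(Z_{t+d}=z'\mid Z_t=z)\ge\eta$ for all $z,z'$.

The assumption is automatic when there is one state. All response laws below belong to the class $\mathcal P$ of laws that satisfy it. Constants $c,C,C_0,\dots$ depend only on $|\mathcal Z|$, $|\mathcal A|$, $d$ and $\eta$. In the basic model they are absolute.

### 2.2 Fairness Notions

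**Definition 1.** Let group $s$ receive policy $\pi_s$. The assignment is *action fair* if $\pi_1=\dots=\pi_m$. It is *outcome fair at level* $\ell$ if $F(\pi_s,P_s)=\ell$ for every $s$. It is *doubly fair* if both hold.

For $T=1$, these are the equal opportunity notions of Bian et al. (2026).

**Example 1.** Let $R_t^{(2)}=0.5+0.1\xi_t+0.2(2A_t-1)$, where the shocks $\xi_t=\pm1$ are independent with mean $\theta_s$. When $T=1$, every action-fair policy leaves a gap of $0.1(\theta_s-\theta_{s'})$. When $T=2$, choose $A_1$ by a fair coin, and set $A_2=1$ exactly when the first shock was negative. Then $F=0.5$ for every group.

### 2.3 Research Goal

Our benchmark is a decision maker who may use the group. Let $r_P(\sigma)$ and $f_P(\sigma)$ be the long-run means of the two outcomes under a stationary rule. These pairs form a compact convex set, a linear image of the polytope of invariant state–action distributions (Altman, 1999). Other policies add little.

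**Proposition 1.** For every policy $\pi$, there is a stationary rule $\sigma$ such that $|V(\pi,P)-r_P(\sigma)|$ and $|F(\pi,P)-f_P(\sigma)|$ are at most $d/(\eta T)$. Both are zero if there is one state.

Let $I_P$ be the interval of values of $f_P$, and let
$$v_P(\ell)=\max\{r_P(\sigma):f_P(\sigma)=\ell\}.$$
This function is concave on $I_P$. Put
$$I=\bigcap_{s}I_{P_s},\qquad w=\text{length of }I,\qquad V^{\rm of}=\max_{\ell\in I}\sum_sp_s\,v_{P_s}(\ell).$$
In the long run, $I$ is the set of outcome-fair levels and $V^{\rm of}$ is the best outcome-fair value. In the basic model, this is true for every $T$. We say that $\ell$ has *margin* $\gamma$ under $P$ if $[\ell-\gamma,\ell+\gamma]\subseteq I_P$.

We ask three questions. (i) Which levels in $I$ can an action-fair policy reach exactly? (ii) How much of $V^{\rm of}$ is lost? (iii) What remains possible when the response laws are unknown?

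## 3 Double Fairness over Time

### 3.1 Existence of a Doubly Fair Policy

**Theorem 1 (Existence).** There is a constant $C$ such that the following holds for all $m$, $T$ and $P_1,\dots,P_m$. If $\ell$ has margin $C\sqrt{m/T}$ under every $P_s$, then there is a doubly fair policy at level $\ell$. In particular, a doubly fair policy exists whenever $w>0$ and $T\ge4C^2m/w^2$.

If $I$ is empty, Proposition 1 rules out even outcome fairness for large $T$. Thus, unless $I$ is a single point, double fairness is feasible at long horizons exactly when outcome fairness is. The next result shows that the horizon cannot be shortened.

**Theorem 2 (Sharpness).** Let $m\ge2$, $T\ge1$, $0<w\le1/4$ and $\kappa=\frac1{12}\min(1,\sqrt{m/T})$. There are $m$ response laws in the basic model whose interval $I$ has length $w$, and for which the following hold.

(i) If $w\le2\kappa$, there is no doubly fair policy.

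(ii) If $m\ge3$, the level of every doubly fair policy is more than $\kappa$ from both ends of $I$. Its value is at most $V^{\rm of}-\kappa/(2w)$.

(iii) If $m=2$, the conclusions of (ii) hold with $1/\{12\sqrt{T\log(4T)}\}$ in place of $\kappa$.

### 3.2 The Ledger Policy

Call the sum of $R_t^{(2)}-\ell$ over a set of periods their *surplus*. The policy records the surplus in a ledger and steers the ledger toward zero. The ledger settles into an equilibrium whose mean $\mu$ depends on the group and is generally not zero.

To cancel $\mu$, the policy *doubles the ledger halfway through*. In expectation, the first half moves the ledger from $0$ to about $\mu$, and the second half moves it from about $2\mu$ back to $\mu$. The two surpluses cancel up to an exponentially small remainder. One slightly biased coin flip then removes that remainder for all $m$ groups at once.

Steering uses the following form of a standard regret bound.

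**Proposition 2.** There is a constant $C_1$ with the following property. For each $\ell'\in[0,1]$, integer $L\ge1$ and $\lambda\ge1$, there is an $L$-period policy such that, under every $P$ with $\ell'\in I_P$ and from every initial state,
$$\max_{t\le L}\Big|\sum_{i\le t}(R_i^{(2)}-\ell')\Big|\le C_1\lambda\sqrt L,\qquad \max_{t\le L}\sum_{i\le t}\{v_P(\ell')-R_i^{(1)}\}\le C_1\lambda\sqrt L \tag{1}$$
with probability at least $1-C_1e^{-\lambda^2}$.

Fix $\ell$, $\gamma>0$ and an integer $L$. Set
$$B=\gamma L,\qquad \varepsilon_0=10^{-16},\qquad\varepsilon=\varepsilon_0/12,\qquad\lambda=\varepsilon\gamma\sqrt L/C_1.$$
Let $L_0\ge d$ be the least integer with $2|\mathcal Z|^2(1-\eta)^{\lfloor L_0/d\rfloor}\le\varepsilon_0/3$. The policy is built from three objects.

- An *idle run* plays action $0$ for $L_0$ periods.
- A *steering run* with target $u\in\{-1,0,1\}$ follows Proposition 2 with $\ell'=\ell+u\gamma$. It stops early if its surplus exceeds $2B-1$ in absolute value.
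- A *table* contains one uniform variable on $[0,1)$ and, for each starting state, the trajectories of one idle run and of the three steering runs. Its entries are independent.

Divide the horizon into $K=\lceil T/(L+L_0)\rceil$ blocks of length $L+L_0$, shortening the first if necessary. To *fill* a block with target $u$ is to perform steering runs with that target until the block ends, cutting off the last one. The *score* of a block is $\lfloor\text{surplus}/B+U\rfloor$, with a fresh uniform $U$. This is an unbiased rounding of surplus$/B$. Put $K_1=\lfloor20K/41\rfloor$ and $K_0=K-2K_1$.

**Algorithm 1 (Ledger policy $\pi_\phi$).** The input $\phi$ is a function from $m-1$ tables to $[-1,1]$.

1. **Stage I ($K_0$ blocks).** List the $4|\mathcal Z|(m-1)$ runs needed for $m-1$ tables. In each block after the first, take the next unrecorded run, if any. Play action $0$ until its starting state appears, for at most $L_0$ periods. If that state appears, perform and record the run. Fill the rest of every block with target $0$. Let $G$ be the total score.
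2. **Stage II ($K_1$ blocks).** Start with ledger $W=0$. In each block, perform an idle run, fill with target $-\operatorname{sign}(W)$, and add the score to $W$. Let $W'$ be the final ledger.
3. **Correction.** If all listed runs were recorded, add fresh uniforms to form tables $\omega^\circ$, and draw $J=\pm1$ with mean $\phi(\omega^\circ)$. Otherwise draw $J=\pm1$ with mean zero.
4. **Stage III ($K_1$ blocks).** Repeat Stage II from the ledger $G+2W'+J$. Let $W''$ be the final ledger.

The algorithm never uses the individual's group, so it is action fair.

## 4 Theoretical Results

We first give a general guarantee, from which all our upper bounds follow.

**Theorem 3 (Ledger policy).** There are constants $C_0,c_0>0$ such that the following hold whenever $L\ge C_0/\gamma^2$ and $T\ge C_0mL$.

(i) If $\ell$ has margin $\gamma$ under $P_1,\dots,P_m$, then for each initial state there is a function $\phi^*$ with $F(\pi_{\phi^*},P_s)=\ell$ for every $s$.

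(ii) Let $\phi=0$ or $\phi=\phi^*$. For every $P\in\mathcal P$ under which $\ell$ has margin $\gamma$,
$$|F(\pi_\phi,P)-\ell|\le\gamma e^{-T/(300L)},$$
$$V(\pi_\phi,P)\ge\min_{|\ell'-\ell|\le\gamma}v_P(\ell')-\gamma-C_0e^{-c_0\gamma^2L}.$$

Theorem 1 is part (i) with $L=\lceil C_0/\gamma^2\rceil$. The function $\phi^*$ is computed from $P_1,\dots,P_m$. Part (ii) shows that the policy remains nearly fair if these laws are misspecified, provided the margin holds.

**Theorem 4 (Price of action fairness).** If $w>0$ and $T\ge Cm/w^2$, there is a doubly fair policy $\pi$ with
$$V^{\rm of}-\sum_sp_sV(\pi,P_s)\le\frac Cw\sqrt{\frac{m\log(T/m)}T}.$$
The logarithm can be omitted in the basic model, and also whenever $R^{(1)}=R^{(2)}$.

By Theorem 2, the worst-case price in the basic model has exact order $w^{-1}\sqrt{m/T}$ for $m\ge3$ and $w\le1/4$. In that model, the level determines each group's expected share of treated periods. A doubly fair policy therefore has the same value as a group-aware policy at the same level. The whole price comes from staying away from the ends of $I$.

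**Theorem 5 (Unknown environments).**

(i) If $T\ge C/\gamma^2$, there is an action-fair policy $\pi$, not depending on the response laws, such that
$$|F(\pi,P)-\ell|\le\gamma e^{-c\gamma^2T}$$
for every $P\in\mathcal P$ under which $\ell$ has margin $\gamma$.

(ii) Let $\gamma\le1/20$. For every policy $\pi$ in the basic model, there are laws $P,P'$ under which $1/2$ has margin $\gamma$ and
$$|F(\pi,P)-F(\pi,P')|\ge c\,\gamma e^{-C\gamma^2T}.$$

Part (i) is Theorem 3 with $m=1$, $\phi=0$ and $L=\lceil C_0/\gamma^2\rceil$. It allows every individual to have a different response law. It therefore holds for all ways of dividing the population into groups at once, including by attributes that were never recorded.

### 4.1 Equal Opportunity and Counterfactual Fairness Applications

We now restore the covariates, in the basic model with two groups. Let $r(s,x,a)$ and $f(s,x,a)$ be the mean outcomes. The equal opportunity metric of Bian et al. (2026) becomes
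$$\Delta_2=\mathbb E\{F(\pi_X,P_{1,X})-F(\pi_X,P_{2,X})\}^2.$$
Given estimates from historical data, shrink the estimated interval $\widehat I(x)$ by $2\gamma$ at each end. Let $\widehat\ell(x)$ maximize the plug-in value over what remains, and apply Theorem 5(i) at that level.

**Corollary 1 (Equal opportunity).** Suppose that $w(x)\ge w_0\ge8\gamma$ for all $x$ and $T\ge C/\gamma^2$. Suppose also that $|\widehat f-f|$, $|\widehat r-r|$ and $\sum_s|\widehat p_s-p_s|$ are uniformly at most $\gamma$. Then the learned policy is action fair, and
$$\Delta_2\le4\gamma^2e^{-2c\gamma^2T}.$$
Its value at each $x$ is at least $V^{\rm of}(x)-10\gamma/w_0$.

Thus, for fixed training data, unfairness tends to zero exponentially in $T$. Only the value carries the estimation error.

For counterfactual fairness, the conclusion has two sides.

**Proposition 3 (Counterfactual fairness).**

(i) Suppose that one level has margin $\gamma$ for all $(s,x)$. Under the policy of Theorem 5(i), factual and counterfactual expected outcomes differ by at most $2\gamma e^{-c\gamma^2T}$, whatever the counterfactual covariates are.

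(ii) In the basic model, suppose instead that each $A_t$ must have the same distribution at $(s,x)$ and at its counterfactual $(s',x')$. Then equal outcomes are achievable in $T$ periods only if they are achievable in one.

*Proof.* In (i), both expectations are within $\gamma e^{-c\gamma^2T}$ of the level. In (ii), the expected share $q$ of treated periods is the same in both worlds. The expected outcomes are then those of the one-period lottery that treats with probability $q$. ∎

## 5 Discussion

Under equal opportunity, the conflict between action fairness and outcome fairness is a short-horizon phenomenon. In the worst case, it takes order $m/w^2$ decisions to remove it.

Several limits should be kept in mind. Action fairness here is conditional on the individual's history, and histories carry information about the group. As Lipton et al. (2018) stress, a blind rule can act through proxies. The policy of Theorem 5 is built without reference to any grouping, but it does treat groups at different rates. Proposition 3(ii) shows that this is unavoidable.

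Our constants are very large, and we give no efficient method for computing $\phi^*$. The results establish what is possible and at which rates; a practical version needs further work. We also leave open whether the logarithm in Theorem 4 is needed in general.

# Supplemental Materials

## A Proofs and Auxiliary Lemmas

Put $H=d/\eta$. Fix $P$, a stationary rule $\sigma$ and one of the two outcomes, denoted $Y$. Let $g(z)$ be its one-period mean, $\bar g$ its long-run mean, and $P_\sigma$ the transition matrix.

By Assumption 2.1, the oscillation of $P_\sigma^tg$ is at most $(1-\eta)^{\lfloor t/d\rfloor}$. Adding a constant to $\sum_{t\ge0}(P_\sigma^tg-\bar g)$ therefore gives a function $h:\mathcal Z\to[0,H]$ with
$$\mathbb E_P^\sigma\{Y_t+h(Z_{t+1})\mid Z_t=z\}=\bar g+h(z).\tag{2}$$

### A.1 Proof of Proposition 1

Let $\sigma(a\mid z)$ be proportional to $\sum_t\Pr(Z_t=z,A_t=a)$. Average (2) with weights $T^{-1}\sum_t\Pr(Z_t=z)$. This gives
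$$T^{-1}\mathbb E\sum_tY_t-\bar g=\mathbb E\{h(Z_1)-h(Z_{T+1})\}/T.$$
The right side is at most $H/T$ in absolute value, and is zero if there is one state. ∎

### A.2 Proof of Proposition 2

Let $\mu_P(z,a)$ list the two mean outcomes and the transition probabilities. The functions $r_P,f_P$ depend continuously on $(\mu_P,\sigma)$, which ranges over a compact set. Put $\rho(0)=1$ and $\rho(j)=\min(1,\lambda L^{1/4}j^{-3/4})$.

Let $\mathcal E$ be the event that, for all $(z,a)$ and $j\le L$, the average over the first $j$ visits is within $\rho(j)$ of $\mu_P(z,a)$ in every coordinate. For one coordinate and the range $2^{-i-1}L<j\le2^{-i}L$, Hoeffding's maximal inequality bounds the failure probability by $2\exp(-2^{(i+1)/2}\lambda^2)$. Summing gives $\Pr(\mathcal E^c)\le Ce^{-\lambda^2}$.

Every $k=\lceil\sqrt L\rceil$ periods, select a pair $(\tilde P,\tilde\sigma)$ that maximizes $r_{\tilde P}(\tilde\sigma)$. The constraints are that $\tilde P\in\mathcal P$ lies within the current confidence radii and that $f_{\tilde P}(\tilde\sigma)=\ell'$. If no such pair exists, use a fixed arbitrary pair. Follow $\tilde\sigma$ until the next selection.

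On $\mathcal E$, the true law is a candidate. Hence every selected pair has $f_{\tilde P}(\tilde\sigma)=\ell'$ and $r_{\tilde P}(\tilde\sigma)\ge v_P(\ell')$.

For either outcome $Y$, let $\tilde g_t,\tilde h_t$ solve (2) for the pair in use at time $t$. Write
$$Y_t-\tilde g_t=\{\tilde h_t(Z_t)-\tilde h_t(Z_{t+1})\}+e_t+\zeta_t.$$
Here $e_t$ is the mean of $Y_t+\tilde h_t(Z_{t+1})$ given $(Z_t,A_t)$ under $P$, minus the same mean under $\tilde P$. We bound the partial sums of the three terms.

- The first terms telescope between selections, so their partial sums are at most $Hk$ in absolute value.
- At the $j$th visit to $(z,a)$, the selected pair was based on at least $(j-k)_+$ visits. On $\mathcal E$, this gives $|e_t|\le2(1+|\mathcal Z|H)\rho((j-k)_+)$. Hence $\sum_t|e_t|\le C(k+4\lambda\sqrt L)$.
- By (2), the $\zeta_t$ are martingale differences, bounded by $2(1+H)$. By the maximal Azuma inequality, their partial sums are at most $C\lambda\sqrt L$ in absolute value with probability at least $1-2e^{-\lambda^2}$.

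Combining these bounds for the two outcomes gives (1). ∎

### A.3 An Interpolation Lemma

The next lemma replaces a function of many observations by a function of only $m-1$, with the same mean under $m$ given laws. Its bound does not depend on how close the laws are.

**Lemma 1.** Let $Q_1,\dots,Q_m$ be laws on a space $\Omega$, each giving probability at most $\varepsilon_0$ to a set of *bad* points. Let $2m\le\beta\le k$ be integers. There is a linear map $\mathcal N_k$ from bounded measurable functions on $\Omega^k$ to bounded measurable functions on $\Omega^{m-1}$ such that
$$\int\mathcal N_k\psi\,dQ_s^{\otimes(m-1)}=\int\psi\,dQ_s^{\otimes k},\qquad s=1,\dots,m.$$
If $\psi$ vanishes unless at least $\beta$ of its arguments are bad, then
$$\|\mathcal N_k\psi\|_\infty\le\{2(ek/\beta)^2\sqrt{\varepsilon_0}\}^\beta\,\|\psi\|_\infty.$$

*Proof.* Take $0\le j\le m-1$ and indices $0=i_0<i_1<\dots<i_j<i_{j+1}=k+1$. Form a product of signed measures on $\Omega^k$ as follows:

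- at coordinate $i_l$, for $1\le l\le j$, place $\delta_{\omega_l}-Q_l$;
- at each coordinate strictly between $i_l$ and $i_{l+1}$, place $Q_{l+1}$.

Let $\mathcal N_k\psi(\omega_1,\dots,\omega_{m-1})$ be the sum of the integrals of $\psi$ against all these products.

Integrating under $Q_s^{\otimes(m-1)}$ replaces each $\delta_{\omega_l}$ by $Q_s$. The resulting products sum to $Q_s^{\otimes k}$. To see this, expand $Q_s^{\otimes k}$ from left to right, with a pointer $l$ that starts at $1$. At each coordinate write $Q_s=Q_l+(Q_s-Q_l)$, and advance the pointer when the second term is chosen. That term is zero when $l=s$, so the pointer advances at most $s-1\le m-1$ times. This proves the identity.

For the bound, expand the differences $\delta_{\omega_l}-Q_l$. This gives at most
$$\sum_{j<m}2^j\binom kj\le(2ek/\beta)^\beta$$
products of probability measures. Each has at most $m-1$ point masses, so $\psi\ne0$ requires at least $\lceil\beta/2\rceil$ of the other coordinates to be bad. The probability of this is at most
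$$\binom k{\lceil\beta/2\rceil}\varepsilon_0^{\beta/2}\le(ek/\beta)^\beta\varepsilon_0^{\beta/2}.$$
Multiplying the two bounds finishes the proof. ∎

### A.4 Proof of Theorem 3

Any margin satisfies $\gamma\le1/2$, so $B\ge C_0$. Take $C_0$ large enough that
$$\lambda\ge1,\quad B\ge2,\quad L_0\le\varepsilon B,\quad3|\mathcal Z|C_1e^{-\lambda^2}\le\varepsilon_0/3,\quad K\ge300|\mathcal Z|m.$$
Then $L_0\le L$, $T/(2L)\le K\le2T/L$ and $K/41\le K_0\le K/41+2$. Every run has surplus at most $2B$ in absolute value.

Fix the initial state and a law $P$ under which $\ell$ has margin $\gamma$. The bound in (1) equals $\varepsilon B$. A steering run that satisfies (1) is not stopped early, since $(1+\varepsilon)B\le2B-1$.

**Step 1: the value.** Let $\underline v=\min_{|\ell'-\ell|\le\gamma}v_P(\ell')$. A block has at most $2L_0$ periods outside steering runs. With probability at least $1-2C_1e^{-\lambda^2}$, its first two steering runs satisfy (1), as far as they are performed. They then cover the rest of the block, and its total reward is at least its length times $\underline v$, minus $4\varepsilon B$. Summing over blocks gives
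$$V(\pi_\phi,P)\ge\underline v-4\varepsilon BK/T-2C_1e^{-\lambda^2}.$$
Since $4\varepsilon BK/T\le\gamma$, this proves the value bound with $c_0=\varepsilon^2/C_1^2$ and $C_0\ge2C_1$.

**Step 2: a representation by tables.** Let $Q_P$ be the law of a table. Call a table *good* if:

- each idle run visits every state;
- every two idle runs are in the same state at some common time;
- each steering run with target $u$ lasts $L$ periods and has surplus within $\varepsilon B$ of $uB$;
- its uniform lies in $[2\varepsilon,1-2\varepsilon)$.

Otherwise call it *bad*. This definition does not involve $P$.

In every $d$ periods, an idle run reaches a given state with probability at least $\eta$, and two independent idle runs meet with probability at least $\eta$. By the choice of $L_0$ and Proposition 2,
$$Q_P(\text{bad})\le\varepsilon_0/3+\varepsilon_0/3+4\varepsilon=\varepsilon_0.$$

Generate the trajectory from an infinite sequence of independent tables. Set aside the first $m-1$ as spares. Cut the others into consecutive batches, each ending with its fourth good table, and give one batch to each block. Read the $i$th run of a block from the appropriate entry of the $i$th table in its batch. The wait in Stage I counts as a shortened idle run. Read the rounding variable from the first table.

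Each run is read from a fresh table, so the trajectory has the correct law. The batch is never exhausted. Indeed, runs after the second are steering runs, and at least two good tables come after the second position.

If batch $j$ has $b_j$ bad tables, its block has at most $4+b_j$ runs. Hence
$$|\text{score}|\le8+2b_j.\tag{3}$$
Call the block *clean* if $b_j=0$. In Stages II and III, a clean block has surplus within $2\varepsilon B$ of $uB$, so its score is exactly the target $u$. It therefore changes $|W|$ to $(|W|-1)_+$. Any other block increases $|W|$ by at most $10b_j$.

Let $E$ be the event that Stage I records all listed runs. Define $\omega^\circ$, both on and off $E$, by overwriting entries of the spare tables with the recorded runs. Given the earlier listed entries, each listed entry is either read from a fresh table or is an unused spare entry. In both cases it has its prescribed law. Thus
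$$\omega^\circ\sim Q_P^{\otimes(m-1)}.\tag{4}$$

**Step 3: an identity for the error.** Run three processes on the batches of Stage III. Two are the continuations with $J=+1$ and $J=-1$, with final ledgers $W''_+$ and $W''_-$. The third is a *ghost*, which starts with ledger zero in the state in which Stage II began. Its final ledger $W^g$ has the same law as $W'$.

In the idle run that opens each block, let each continuation follow its own entry until it meets the ghost, and the ghost's entry afterwards. By the strong Markov property, this does not change the law of either continuation. Put $D_\pm=W''_\pm-W^g$.

The scores of all blocks sum to
$$G+W'+\{W''-(G+2W'+J)\}=W''-W'-J.$$
Given the tables, $J$ has mean $\phi(\omega^\circ)1_E$. Since rounding is unbiased and $\mathbb EW'=\mathbb EW^g$, we obtain
$$\frac TB\{F(\pi_\phi,P)-\ell\}=\mathbb E_P\Psi_\phi-\mathbb E_P\phi(\omega^\circ),\tag{5}$$
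where
$$\Psi_\phi=\frac{D_++D_-}2+\phi(\omega^\circ)\Big(1_E\,\frac{D_+-D_-}2+1_{E^c}\Big).$$
As a function of the tables, $\Psi_\phi$ does not depend on $P$.

**Step 4: $\Psi_\phi$ vanishes unless many tables are bad.** Let $b=b_{\rm I}+b_{\rm II}+b_{\rm III}$ count the bad tables in the three stages. We claim that $\Psi_\phi=0$ if $b<K/100$.

Every clean block of Stage I after the first records a run, until the list is finished. If $b<K/100$, the number of such blocks is at least
$$K_0-1-b\ge K/70-1\ge4|\mathcal Z|(m-1).$$
So $E$ holds.

Fix one continuation, and let $M$ be the larger of its absolute ledger and the ghost's. By (3) and the remarks after it, $M$ starts at no more than $8K_0+1+2b_{\rm I}+20b_{\rm II}$.

If a clean block starts with $M=0$, the two processes meet in its idle run and agree from then on. So if their final ledgers differ, every clean block of Stage III lowers $M$ by one. In that case,
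$$K_1-b_{\rm III}\le8K_0+1+2b_{\rm I}+20b_{\rm II}+10b_{\rm III}.$$
This implies
$$20b\ge K_1-8K_0-1\ge12K/41-18\ge K/5,$$
which proves the claim.

When $b\ge K/100$, the same estimates give $|D_\pm|\le2(8K_0+1+20b)\le240b$. For $\phi,\phi'$ with values in $[-1,1]$, it follows that
$$|\Psi_\phi|\le241b,\qquad|\Psi_\phi-\Psi_{\phi'}|\le241b\,\|\phi-\phi'\|_\infty.\tag{6}$$

**Step 5: a fixed point.** Let $\beta\ge K/100$ be an integer, so that $\beta\ge3m$. The function $\Psi_\phi1\{b=\beta\}$ depends only on the first
$$k_\beta=m-1+4K+\beta\le501\beta$$
tables, and it vanishes unless at least $\beta$ of them are bad. Apply Lemma 1 with $Q_s=Q_{P_s}$, and define
$$\mathcal T\phi=\sum_{\beta\ge K/100}\mathcal N_{k_\beta}\big(\Psi_\phi1\{b=\beta\}\big).$$
We have $2(501e)^2\sqrt{\varepsilon_0}<1/20$, and
$$\sum_{\beta\ge K/100}241\beta\,20^{-\beta}\le2^{-K/100}\sum_{\beta\ge3}241\beta\,10^{-\beta}\le2^{-K/100}\le\frac18.\tag{7}$$

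By (6), (7) and Lemma 1, $\mathcal T$ is a contraction of the unit ball of bounded measurable functions. It has a fixed point $\phi^*$, and $\|\phi^*\|_\infty\le2^{-K/100}$. By (4) and Lemma 1,
$$\mathbb E_{P_s}\phi^*(\omega^\circ)=\mathbb E_{P_s}(\mathcal T\phi^*)(\omega^\circ)=\mathbb E_{P_s}\Psi_{\phi^*}\qquad\text{for every }s.$$
Identity (5) now gives part (i).

For any $P$ with margin $\gamma$, we have $\Pr(b=\beta)\le\binom{k_\beta}\beta\varepsilon_0^\beta\le20^{-\beta}$. Hence $|\mathbb E_P\Psi_\phi|\le2^{-K/100}$ by (6) and (7). For $\phi\in\{0,\phi^*\}$, identity (5) yields
$$|F(\pi_\phi,P)-\ell|\le\frac{2B}T\,2^{-K/100}\le\gamma e^{-T/(300L)}.$$
This completes part (ii). ∎

### A.5 Proof of Theorem 4

Take $L=\lfloor T/(C_0m)\rfloor$ and $\gamma=C'\sqrt{(\log L)/L}$. For large $C$ and $C'$, the conditions of Theorem 3 hold and $C_0e^{-c_0\gamma^2L}\le\gamma$. If $\gamma>w/2$, the claimed bound exceeds one after enlarging $C$, and Theorem 1 suffices.

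Otherwise, put $\alpha=2\gamma/w$. Let $\ell^*$ attain $V^{\rm of}$, let $\ell_0$ be the midpoint of $I$, and set $\ell=(1-\alpha)\ell^*+\alpha\ell_0$. Every $\ell'$ within $\gamma$ of $\ell$ has the form $(1-\alpha)\ell^*+\alpha\ell''$ with $\ell''\in I$. So $\ell$ has margin $\gamma$, and concavity gives $v_{P_s}(\ell')\ge v_{P_s}(\ell^*)-\alpha$. Theorem 3 gives a doubly fair policy with loss at most $\alpha+2\gamma\le4\gamma/w$.

In the two special cases, $F(\pi,P_s)=\ell$ implies $V(\pi,P_s)=v_{P_s}(\ell)$. For the basic model, this holds because $w>0$ forces the two actions to have different means of $R^{(2)}$. The same choice of $\ell$ with $\gamma=C\sqrt{m/T}$, together with Theorem 1, removes the logarithm. ∎

### A.6 Proofs of Theorems 2 and 5(ii)

Both proofs use one family in the basic model. For $0<\tau\le1/4$, let $P_\theta$ be given by
$$R_t^{(1)}=A_t,\qquad R_t^{(2)}=\tfrac12+\tfrac14\xi_t+\tau(2A_t-1),$$
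where the $\xi_t=\pm1$ are independent with mean $\theta$.

For a policy $\pi$, let $\varphi(\xi)\in[-1,1]$ be the conditional mean of $T^{-1}\sum_t(2A_t-1)$ given $\xi=(\xi_1,\dots,\xi_T)$. This function does not depend on $\theta$, and
$$F(\pi,P_\theta)=\tfrac12+\tfrac\theta4+\tau q(\theta),\qquad q(\theta)=\sum_\xi\varphi(\xi)\prod_{t}\frac{1+\theta\xi_t}2.\tag{8}$$

**Proof of Theorem 2.** Take $m$ equally spaced values of $\theta$ from $0$ to $\nu$, and put $\tau=w/2+\nu/8$. Then $I=[1/2+\nu/4-\tau,\,1/2+\tau]$ has length $w$. Each $v_{P_\theta}$ is affine with slope $1/(2\tau)$, which is at least $1/(2w)$ for small $\nu$. So the claims about the value follow from those about the level.

Suppose that one of the claims about existence or the level fails along a sequence $\nu\to0$. Pass to a subsequence along which $\varphi$ and $u=\ell-1/2$ converge. In the limit $\tau=w/2$. Put
$$\psi=\tau\varphi+\bar\xi/4-u,\qquad\bar\xi=T^{-1}\sum_t\xi_t.$$
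Before the limit, the polynomial $\theta\mapsto\mathbb E_\theta\psi$ has $m$ distinct zeros in $[0,\nu]$. By Rolle's theorem, the limiting polynomial and its first $m-1$ derivatives vanish at zero.

Let $e_j=\binom Tj^{-1/2}\sum_{|D|=j}\prod_{t\in D}\xi_t$. These functions are orthonormal under $\theta=0$, and
$$\mathbb E_\theta\psi=\sum_j\binom Tj^{1/2}\theta^j\,\mathbb E_0(\psi e_j).$$
Hence $\psi$ is orthogonal to every symmetric polynomial in $\xi$ of degree at most $m-1$.

*The case $m\ge3$.* Let $k=\min\{\lfloor(m-1)/2\rfloor,\lceil T/2\rceil\}$ and $g_\pm=(e_k\pm e_{k-1})^2/2$. Then $g_\pm\ge0$ and $\mathbb E_0g_\pm=1$. By parity and direct counting,
$$\mathbb E_0(\bar\xi g_\pm)=\pm\mathbb E_0(\bar\xi e_ke_{k-1})=\pm\sqrt{k(T-k+1)}/T.$$
We also have $\mathbb E_0(\psi g_\pm)=0$ and $|\mathbb E_0(\varphi g_\pm)|\le1$. Using $k\ge\min(m,T)/4$ and $T-k+1\ge T/2$, we get
$$\tau-|u|\ge\frac{\sqrt{k(T-k+1)}}{4T}\ge\frac{\min(1,\sqrt{m/T})}{8\sqrt2}>\kappa.$$
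The left side is the distance from the limiting level to the nearer end of the limiting interval. This contradicts the failure of (i) or (ii).

*The case $m=2$.* Orthogonality to $e_0$ and $e_1$ gives $\tau\mathbb E_0\varphi=u$ and $\tau\mathbb E_0(\varphi e_1)=-1/(4\sqrt T)$. Thus $w/2=\tau\ge1/(4\sqrt T)>\kappa$, which proves (i).

For (iii), take $a=\sqrt{2\log(4T)}$. The Cauchy–Schwarz and Hoeffding inequalities give $\mathbb E_0(e_11\{e_1>a\})\le1/(2\sqrt T)$. Since $0\le1-\varphi\le2$ and $\tau\le1/8$,
$$\frac1{4\sqrt T}=\tau\,\mathbb E_0\{(1-\varphi)e_1\}\le a(\tau-u)+\frac1{8\sqrt T}.$$
The same argument with $1+\varphi$ and $-e_1$ bounds $\tau+u$. Therefore
$$\tau-|u|\ge\frac1{8a\sqrt T}>\frac1{12\sqrt{T\log(4T)}},$$
which proves (iii). ∎

**Proof of Theorem 5(ii).** Take $\tau=2\gamma$. The level $1/2$ then has margin $\gamma$ under $P_\theta$ whenever $|\theta|\le4\gamma$. By (8), the polynomial
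$$\Phi(y)=y+2\{q(4\gamma y)-q(0)\}$$
equals $\{F(\pi,P_{4\gamma y})-F(\pi,P_0)\}/\gamma$ on $[-1,1]$. Since $20\gamma\le1$ and $|q|\le1$ on $[-1,1]$, we have $\Phi(5)\ge1$.

For complex $z$,
$$|q(z)|\le\Big(\frac{|1+z|+|1-z|}2\Big)^T\le(1+|z|^2)^{T/2}.$$
Hence $|\Phi(y)|\le53e^{C\gamma^2T}$ for $|y|\le49$.

Apply Hadamard's three-circles theorem to $\Phi((\zeta+\zeta^{-1})/2)$, with radii $1$, $5+\sqrt{24}$ and $(5+\sqrt{24})^2$. The inner circle maps onto $[-1,1]$, the image of the middle circle contains $5$, and the outer circle maps into $\{|y|\le49\}$. Therefore
$$1\le53e^{C\gamma^2T}\max_{y\in[-1,1]}|\Phi(y)|,$$
which is the claim. ∎

### A.7 Proof of Corollary 1

Fix $x$. The ends of $\widehat I$ are within $\gamma$ of those of $I$. So every candidate level has margin $\gamma$, and the candidates include every level of margin $3\gamma$. Theorem 5(i) gives the bound on $\Delta_2$.

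Each $v_{P_s}$ is affine with slope at most $1/w_0$ in absolute value. At a candidate level, the true and estimated treatment shares differ by at most $\gamma/w_0$. The plug-in value is therefore accurate to within $\gamma/w_0+2\gamma\le3\gamma/w_0$.

Restricting to the candidates costs at most $3\gamma/w_0$, and maximizing the plug-in value costs at most $6\gamma/w_0$. Missing $\widehat\ell$ by at most $\gamma$ costs at most $\gamma/w_0$. The total is $10\gamma/w_0$. ∎
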